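# Community Detection in Partial Correlation Network Models with Arbitrary Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community in a network and a common factor both leave a large eigenvalue in the covariance matrix of a panel. We show that the communities of a partial correlation network can nevertheless be detected with no assumption on the factor loadings, and we determine at what cost. Consider $n$ series, $T$ observations and a latent block model with degrees of order $d$, polynomially larger than $\sqrt n$. The minimax fraction of misclustered series is of order $(n/T)\log(1+T/n)$ until $T$ reaches the order $d\sqrt{n\log n}$. It then collapses, and a polynomial-time algorithm classifies all but a bounded number of series, although no individual edge is yet detectable. When $d$ is polynomially smaller than $\sqrt n$, the collapse occurs at $d^2\log n$. Identification comes from the squared entries of the covariance matrix that remains after the principal components are removed.

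**Keywords:** Partial Correlation Networks, Factor Models, Community Detection, Identification, Minimax Rates

**JEL:** C33, C38, C55

## 1 Introduction

The series in a large panel may move together because they respond to the same aggregate shocks, or because they are linked through a network. Separating the two mechanisms is an old problem in econometrics (Manski, 1993; Foerster, Sarte, and Watson, 2011). It is especially hard when the network has communities, since a tightly linked group of series looks like a group that shares a factor.

Brownlees, Guðmundsson, and Lugosi (2016), BGL hereafter, study a Gaussian graphical model whose graph is a latent degree-corrected stochastic block model. Their Blockbuster algorithm clusters the leading eigenvectors of the sample covariance matrix. To accommodate factors, they assume that the factors dominate the spectrum and that the loadings are orthogonal to the community eigenvectors. This excludes any factor with positive loadings, and hence the usual aggregate, regional and sectoral shocks. Moreover, with pervasive factors their error bound vanishes only if $T/n^3\to\infty$.

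In this work we ask whether the communities can be detected when nothing is assumed about the loadings, and how accurately. At first sight they cannot: the population covariance matrix, on which the analysis of Blockbuster rests, does not identify them. We show that they are identified by the fluctuations of the random graph around its mean, which that analysis treats as error. A few factors can imitate the mean of the graph, which has low rank. They cannot imitate the fluctuations, whose squared entries carry the block structure.

Our main result characterises the minimax misclustering rate. Let $d$ be the order of the degrees, and suppose first that $d$ is polynomially larger than $\sqrt n$. There are three findings.

1. Consistent detection is possible if and only if $T/n\to\infty$. It is then possible in polynomial time, whatever the direction and strength of the factors.
2. The optimal error is of order $(n/T)\log(1+T/n)$ until $T$ reaches the order $d\sqrt{n\log n}$. A single factor with known loadings suffices to force this slow decay.
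3. Beyond that point, the number of misclustered series falls from more than $\sqrt n$ to a constant. This happens far below the sample size $d^2$ at which an edge becomes detectable.

We complete the picture by showing that in sparser graphs the transition occurs at $T\asymp d^2\log n$.

The paper draws on three strands of literature. The first is community detection without observed edges (Schaub, Segarra, and Tsitsiklis, 2020; Bunea *et al.*, 2020; Guðmundsson and Brownlees, 2021; Martin *et al.*, 2026), where the low-rank part of the dependence is attributed to the communities. The second is inference under latent factors. Chandrasekaran, Parrilo, and Willsky (2012) rely on incoherence, and Fan, Liao, and Mincheva (2013) on pervasiveness. Tang, Jana, and Fan (2024) cluster mixtures with loadings nearly perpendicular to the centroids, and Shi, Wang, and Ying (2024) find communities after regressing out observed factors. The third is the identification of network effects. Bramoullé, Djebbari, and Fortin (2009) show that the irregularity of an observed network can identify peer effects, and Mlikota (2026) represents factor models as networks. To our knowledge, neither consistency under unrestricted loadings nor the minimax rate has been established for the present model.

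Section 2 presents the model, the first algorithm and the main theorem. Section 3 gives the refinement algorithm and the lower bound, and Section 4 concludes. Proofs are in Appendix A and the results we cite are in Appendix B.

## 2 Methodology

### 2.1 A Partial Correlation Network Model with Unrestricted Factors

Fix integers $k\ge2$ and $R\ge1$, and constants $\beta\in(0,1)$ and $c_0\in(0,1/(2k)]$. Let $\rho=\rho_n$ be the scale of the edge probabilities and let $d=n\rho$. We assume throughout that

$$\rho\to0\qquad\text{and}\qquad d/\log n\to\infty. \tag{1}$$

**Definition 1.** *The class $\mathcal P$ consists of all $(z,\theta,B,Q)$ such that:*

- *the labelling $z:\{1,\dots,n\}\to\{1,\dots,k\}$ has communities $V_s=\{i:z_i=s\}$ of size at least $c_0n$;*
- *the weights $\theta_1,\dots,\theta_n$ and the entries of the symmetric $k\times k$ matrix $B$ lie in $[c_0,1/c_0]$, and $B\succeq c_0I$;*
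- *$Q$ is any real $n\times R$ matrix.*

**Definition 2.** *Given a parameter in $\mathcal P$, join each pair $i<j$ independently with probability $\rho\theta_i\theta_jB_{z_iz_j}$. Let $A$ and $D$ be the adjacency and degree matrices, and let*

$$W=D^{-1/2}AD^{-1/2},\qquad K=I-\beta W,$$

*where isolated vertices give zero rows of $W$. Given the graph, the sample consists of $T$ independent copies of $Y=QF+\epsilon$, where $F\sim N(0,I_R)$ and $\epsilon\sim N(0,K^{-1})$ are independent. We write $\Sigma=K^{-1}+QQ'$.*

This is the factor model of BGL with $\beta=\phi/(1+\phi)$, in units where $\sigma^2=1+\phi$. Columns of $Q$ may vanish, so $R$ is only an upper bound on the number of factors. Procedures may use $k,R,\beta,c_0$ and $d$.

The loss $\ell(\hat z,z)$ is the fraction of misclustered vertices, minimised over permutations of the labels. The minimax risk is

$$\mathcal R(T)=\inf_{\hat z}\sup_{\mathcal P}\mathbb E\,\ell(\hat z,z).$$

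### 2.2 The Squared Residual Algorithm

Let $m_s=n^{-1}\sum_j\theta_jB_{sz_j}$, so that the degree of vertex $i$ is close to $\bar d_i=d\theta_im_{z_i}$. Define

$$G_{ij}=\frac{dA_{ij}}{\bar d_i\bar d_j},\qquad \mathcal G_{ij}=\frac{\Gamma_{z_iz_j}}n,\qquad \Gamma_{st}=\frac{B_{st}}{m_sm_t}.$$

Then $G_{ij}\approx dW_{ij}^2$, and $\mathbb EG=\mathcal G$ off the diagonal. Squaring the entries of $W$ thus preserves the communities and cancels the degree weights. Note that $\Gamma\succeq c_0^5I$ and that its entries are at most $c_0^{-5}$.

Algorithm 1 uses the low-rank part of the covariance matrix only to propose candidate communities. It chooses among them with an estimate of $G$. We write $\mathbf 1_U$ for the indicator vector of $U$, $\circ$ for the entrywise product, and $\Pi_y$ for the orthogonal projection onto the vectors that are constant on the classes of a labelling $y$.

Our algorithms split the sample into at most nine equal batches. In their description and analysis $T$ denotes the size of a batch, which affects only constants.

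---

**Algorithm 1** The Squared Residual Algorithm

INPUT: Sample covariance matrices $\widehat\Sigma_0,\widehat\Sigma_1,\widehat\Sigma_2$ of three batches, and $r=k+R$.

PROCEDURE:

1. Let $P$ be the projection onto the orthogonal complement of the top $r$ eigenvectors of $\widehat\Sigma_0$.
2. Construct from $\widehat\Sigma_0$ a list $\mathscr L$ of vertex sets, as described below.
3. For each $(U_1,\dots,U_k)\in\mathscr L^k$, set $y_i=\min\{s:i\in U_s\}$, with $y_i=1$ if there is no such $s$. Retain $y$ if all its classes have size at least $c_0n/2$.
4. Compute $X_l=P\widehat\Sigma_lP-P$ for $l=1,2$, and $\widehat G=(d/\beta^2)\,X_1\circ X_2$.

OUTPUT: A retained labelling that maximises $\operatorname{tr}(\Pi_y\widehat G)$, or any labelling if none is retained.

---

We consider two lists. Put

$$\psi(x)=\frac{\log(1+x)}x,\qquad \omega=\sqrt{\frac nT}+\frac1{\sqrt d}.$$

The *spectral list* $\mathscr L_1$ uses subspace enumeration, as in Arora, Barak, and Steurer (2015). Take a grid that is a $\sqrt{n\omega}$-net of the ball of radius $c_0^{-2}\sqrt n$ in the range of $I-P$. Each grid point $x$ contributes the set $\{i:x_i\ge c_0^2/2\}$.

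The *cohesion list* $\mathscr L_2$ is more accurate but requires exhaustive search. Let $\eta_2=C_1(\psi(T/n)+d^{-1/2})$ for a large constant $C_1$, let $\kappa=\beta c_0^5/12$, and let $\widehat K=(T-n+1)(T\widehat\Sigma_0)^{-1}$. Call a set $V$ *cohesive* if

$$(\mathbf 1_V-\mathbf 1_U)'(I-\widehat K)(\mathbf 1_V-\mathbf 1_U)\ge2\kappa|U\triangle V|^2/n \tag{2}$$

for every $U$ with $|U|\le|V|$ and $|U\triangle V|\ge\eta_2n$. Then $\mathscr L_2$ is a maximal family of cohesive sets whose pairwise symmetric differences have size at least $\eta_2n$. If $T<n$ we leave it empty.

### 2.3 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive constants that depend only on $k,R,\beta,c_0$ and, in lower bounds, on $\tau$ below. All statements are for sufficiently large $n$, and $o(1)$ terms are uniform over $\mathcal P$. The critical sample size is

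$$T^*=\min\left\{d^2\log n,\ d\sqrt{n\log n}\right\}.$$

**Theorem 1 (Minimax Rate).** *Suppose that, for a fixed $\tau\in(0,1/2)$,*

$$d\ge n^{1/2+\tau}\qquad\text{or}\qquad\log^3n\le d\le n^{1/2-\tau}. \tag{3}$$

*(i) If $T\le cT^*$, then*

$$c\,\frac nT\log\Big(1+\frac Tn\Big)\ \le\ \mathcal R(T)\ \le\ C\,\frac nT\log\Big(1+\frac Tn\Big).$$

*(ii) If $T\ge CT^*$, then $\mathcal R(T)\le C/n$, and a polynomial-time algorithm attains this bound.*

*The upper bounds do not require* (3)*, and they remain valid if $Q$ depends on the realised graph.*

The theorem follows from the next result together with Theorems 3 and 4 in Section 3.

**Theorem 2 (Misclustered Vertices).** *With the list $\mathscr L_1$, Algorithm 1 runs in polynomial time and*

$$\sup_{\mathcal P}\mathbb E\,\ell(\hat z,z)\le C\big(\sqrt{n/T}+d^{-1/2}\big).$$

*With the list $\mathscr L_2$, the bound improves to $C(\psi(T/n)+d^{-1/2})$.*

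We establish Theorem 2 in four steps. Lemma 1 splits $\Sigma-I$ into a low-rank part, in which factors and communities are confounded, and a part that does not involve the factors. Lemma 2 shows that removing principal components isolates the second part. Lemma 3 shows that the lists are short and accurate, and Lemma 4 shows that the algorithm chooses well from such a list.

**Lemma 1.** *With probability at least $1-n^{-2}$ the graph has the following properties.*

*(a) $0\le W_{ij}\le C/d$ and the row sums of $W$ are at most $C$. Moreover $W=\mathcal W+E$, where $\|E\|\le C/\sqrt d$ and $\mathcal W=n^{-1}\sum_{s,t}B_{st}v_sv_t'$. The vector $v_s$ vanishes outside $V_s$ and has entries in $[c_0^2,c_0^{-2}]$ on $V_s$.*

*(b) For every $Q$ we have $\Sigma=I+H+M$, where $M\succeq0$ has rank at most $k+\operatorname{rank}Q$ and $H=(I-\beta E)^{-1}-I$ satisfies*

$$\|H\|\le C/\sqrt d,\qquad\max_i\|He_i-\beta We_i\|=o(d^{-1/2}).$$

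*(c) $dW_{ij}^2=(1+o(1))G_{ij}$ uniformly, $\|G-\mathcal G\|\le C/\sqrt d$, and $\max_t\|(G-\mathcal G)\mathbf 1_{V_t}\|_\infty=o(1)$.*

In all upper bounds we condition on a graph with these properties.

**Lemma 2.** *Let $\omega\le c$. With probability at least $1-2e^{-n}$,*

$$X:=P\Sigma P-P=H+\Delta,\qquad\operatorname{rank}\Delta\le3r,\qquad\|\Delta\|\le C\omega,$$

*and $\|Pv_s\|^2\le Cn\omega$ for all $s$.*

Call a list *$\eta$-good* if it has at most $(C/\eta)^r$ members and every community differs from some member in at most $C\eta n$ vertices.

**Lemma 3.** *On the event of Lemma 2, $\mathscr L_1$ is $\omega$-good. If $\eta_2\le c$, then $\mathscr L_2$ is $\eta_2$-good with probability at least $1-4e^{-\eta_2n}$.*

**Lemma 4.** *Let $n/T+d^{-1/2}\le\eta\le c$. Condition on a first batch for which the event of Lemma 2 holds and $\mathscr L$ is $\eta$-good. Then Algorithm 1 has loss at most $C\eta$ with probability at least $1-C\eta^{-kr}e^{-t}$, where $t=\eta\min\{T^2/d^2,n\}$.*

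### 2.4 Discussion

**The population covariance matrix does not identify the communities.** Take $\theta_i=1$, $B=I+\mathbf{11}'$ and two equal communities coded by $\zeta\in\{-1,1\}^n$. Replacing the graph by its population version, as BGL do, turns $K^{-1}$ into

$$I+\frac{\beta}{1-\beta}\frac{\mathbf{11}'}n+\frac{\beta}{3-\beta}\frac{\zeta\zeta'}n.$$

Let $\tilde\zeta$ code another bisection, and add a factor with loadings $\{\beta/(n(3-\beta))\}^{1/2}\tilde\zeta$. The resulting matrix is symmetric in $\zeta$ and $\tilde\zeta$. Any consistent method must therefore use the discreteness of the graph.

**The collapse occurs before edges are detectable.** Adding one edge changes $K$ by $O(1/d)$ in Frobenius norm. By Lemma B.1 the edge is undetectable when $T=o(d^2)$, even if all other edges are known. Yet $T^*=o(d^2)$ when $d\ge n^{1/2+\tau}$. For example, let $d=n^{0.9}$. With $T=n^{1.4}$, every method misclusters at least $cn^{0.6}\log n$ series on average in the worst case. With $T=Cn^{1.4}\sqrt{\log n}$ the number of errors is bounded, whereas detecting an edge takes order $n^{1.8}$ observations.

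**The cohesion list is not computable in polynomial time.** Between $n$ and $T^*$, our polynomial-time guarantee has $\sqrt{n/T}$ in place of $\psi(T/n)$. The hard instances resemble sparse principal component analysis, where a gap of this kind is believed to be computational (Berthet and Rigollet, 2013). We do not prove that this is the case here.

## 3 Refinement and Optimality

### 3.1 Community Detection with a Bounded Number of Errors

Given an approximate partition $U_1,\dots,U_k$, the profile $([G\mathbf 1_{U_t}]_i)_{t\le k}$ reveals the community of vertex $i$. The remainder $\Delta$ of Lemma 2 may distort many of these profiles. We remove it by subtracting from each row a small combination of rows, with coefficients in

$$\mathcal C=\{\alpha\in\mathbb R^n:\|\alpha\|_1\le3r,\ \|\alpha\|\le\delta\}.$$

Here $\delta$ is a small constant, and $C_\delta$ denotes constants that may also depend on it. The following lemma takes the place of an incoherence assumption. It iterates the barycentric spanner construction of Awerbuch and Kleinberg (2008).

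**Lemma 5.** *Let $L$ be any matrix with $n$ columns and rank at most $3r$. For all but $C_\delta$ indices $i$ there is an $\alpha\in\mathcal C$ with $L(e_i-\alpha)=0$.*

Let $\gamma=c_0^6$ and $J_U=\operatorname{diag}(\mathbf 1_U)$. By *ball clustering* of $n$ points we mean the following rule. Select $k$ of the points so that the balls of radius $\gamma/5$ around them cover as many points as possible, and assign each point to the nearest selected one.

---

**Algorithm 2** The Refinement Algorithm

INPUT: The sample and the constant $\delta$.

PROCEDURE if $d\ge\sqrt{n/\log n}$, using nine batches:

1. Run Algorithm 1 with $\mathscr L_1$ on three batches, and keep $P$.
2. Let $U_1,\dots,U_k$ be the current classes. Form new matrices $X_1,X_2$ from two unused batches. Let $S_t$ be a positive semidefinite matrix nearest to $X_1J_{U_t}X_2$ in the entrywise maximum norm, and set
$$\hat g_{it}=(d/\beta^2)\min_{\alpha\in\mathcal C}(e_i-\alpha)'S_t(e_i-\alpha).$$
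Update the classes by ball clustering of the points $\hat g_i=(\hat g_{it})_{t\le k}$.
3. Perform step 2 three times in total.

PROCEDURE if $d<\sqrt{n/\log n}$, using one batch with sample covariance matrix $\widehat\Sigma$:

1. For each $i$, let $(\hat x_i,\hat\alpha_i)$ minimise $\|x\|$ subject to $\alpha\in\mathcal C$ and $\|(\widehat\Sigma-I)(e_i-\alpha)-x\|_\infty\le\delta/d$. Set $\check G_{ij}=\min\{d\hat x_{ij}^2/\beta^2,\,1/(\gamma d)\}$.
2. In a copy of $\check G$, set to zero first the rows and then the columns whose sum exceeds $1/\gamma$. Apply ball clustering to the rows of its best rank $k$ approximation, multiplied by $\sqrt n$.
3. Update the classes $\lceil\log n\rceil$ times by ball clustering of the points $\hat g_i=([\check G\mathbf 1_{U_t}]_i)_{t\le k}$.

OUTPUT: The final classes.

---

Refining a consistent partition is standard for observed graphs (Gao *et al.*, 2017). The projection defining $S_t$ comes from Datta and Zou (2017), and the supremum norm constraint follows Candès and Tao (2007). The programs defining $S_t$, $\hat g_{it}$ and $\hat x_i$ are convex, and we treat them as solved exactly. The running time is polynomial for fixed $k$ and $R$.

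**Theorem 3 (Bounded Error).** *Let $\delta$ be a sufficiently small constant. If $T\ge C_\delta T^*$, then Algorithm 2 misclusters at most $C_\delta$ vertices with probability at least $1-C/n^2$, uniformly over $\mathcal P$.*

The proof uses the following deterministic lemma.

**Lemma 6.** *(a) Let $\mu_1,\dots,\mu_k$ have pairwise distances at least $\gamma$. Suppose that all but $m<c_0n/2$ of the points $x_i$ satisfy $\|x_i-\mu_{z_i}\|\le\gamma/10$. Then ball clustering makes at most $m$ errors.*

*(b) There is a constant $c_1>0$ with the following property. Suppose that $U_1,\dots,U_k$ makes $m\le c_1n$ errors, and that $\max_t|\hat g_{it}-[G\mathbf 1_{U_t}]_i|\le c_1$ for all but $C_\delta$ vertices. Then ball clustering of the $\hat g_i$ makes at most $C_\delta+Cm/d$ errors.*

### 3.2 The Lower Bound

**Theorem 4 (Lower Bound).** *Under* (3)*, $\mathcal R(T)\ge c\psi(T/n)$ for all $T\le cT^*$. This holds even if $\theta$, $B$ and $Q$ are known and there is at most one factor, with loadings in $\{-1,0,1\}$.*

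When $d\ge n^{1/2+\tau}$, we use a factor whose loadings agree with the contrast between two communities except on a fraction $\eta$ of the vertices. Without the factor, the mean of the graph would supply information of order $T/n$ about each label. The factor absorbs all but $T\eta/n$ of it, and the fluctuations of the graph supply a further $T^2/(nd^2)$. To locate exceptions of frequency $\eta$ one needs information of order $\log(1/\eta)$. The first term then gives the rate $\psi(T/n)$, and the second gives $T^*$.

## 4 Conclusion

We have shown that the communities of a partial correlation network are identified in the presence of a bounded number of arbitrary factors. We have also found the optimal misclustering rate and the order of the sample size at which the number of errors becomes bounded.

Our results concern independent Gaussian observations and bounded degree weights, and the constants in the algorithms are chosen for the proofs. The lower bound for $d=n^{1/2+o(1)}$ and the best polynomial-time rate between $n$ and $T^*$ remain open.

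## A Proofs

**Proof of Lemma 1.** Let $\mathcal A_{ij}=\rho\theta_i\theta_jB_{z_iz_j}$ for all $i,j$. This matrix differs from $\mathbb EA$ by a diagonal matrix of norm $O(\rho)$. By Theorem B.1 and Bernstein's inequality, with probability at least $1-n^{-2}$,

$$\|A-\mathcal A\|\le C\sqrt d,\qquad\max_t\|(A-\mathcal A)\mathbf 1_{V_t}\|_\infty\le C\sqrt{d\log n}=o(d).$$

In particular $D_{ii}=(1+o(1))\bar d_i$. Part (a) follows with $\mathcal W=D^{-1/2}\mathcal AD^{-1/2}$ and $v_{s,i}=\theta_i\sqrt{d/D_{ii}}$ for $i\in V_s$.

We have $[G-\mathcal G]_{ij}=d[A-\mathcal A]_{ij}/(\bar d_i\bar d_j)$. This gives the first two claims of (c), and the third is Bernstein's inequality for the weighted row sums.

For (b), note that $I-\beta E=K+\beta\mathcal W$, with $\mathcal W\succeq0$ of rank $k$. Hence $K^{-1}-(I-\beta E)^{-1}$ is positive semidefinite of rank at most $k$, and adding $QQ'$ gives $M$. Finally, $\|H-\beta E\|\le C/d$ and $\|\mathcal We_i\|\le C/\sqrt n$. Both are $o(d^{-1/2})$ by (1). □

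**Proof of Lemma 2.** By Theorem B.2(a), $(1-C\omega)\Sigma\preceq\widehat\Sigma_0\preceq(1+C\omega)\Sigma$. The $(r+1)$-th largest eigenvalue of $\Sigma$ is at most $1+\|H\|$, so that of $\widehat\Sigma_0$ is at most $1+C\omega$. Therefore

$$P\Sigma P\preceq(1+C\omega)P. \tag{4}$$

It follows that $0\preceq PMP\preceq C\omega P$. The claims on $\Delta$ follow from

$$\Delta=PMP-(I-P)H-PH(I-P).$$

Since $1/(1-x)\ge1+x$ for $x<1$, we also have $\Sigma\succeq I+\beta W\succeq I+\beta E+(\beta c_0/n)v_sv_s'$. Together with (4), this gives $\|Pv_s\|^2\le Cn\omega$. □

**Proof of Lemma 3.** The grid has at most $(C/\omega)^r$ points. The grid point $x$ nearest to $(I-P)v_s$ satisfies $\|x-v_s\|^2\le Cn\omega$. Every vertex on which $\{i:x_i\ge c_0^2/2\}$ differs from $V_s$ contributes at least $c_0^4/4$ to this squared distance. This proves the first claim.

For the second, define

$$\Lambda=I-\beta E-\Sigma^{-1}=\beta\mathcal W+(K-\Sigma^{-1}).$$

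Since $K-\Sigma^{-1}$ is positive semidefinite of rank at most $R$, we have $\beta\mathcal W\preceq\Lambda\preceq2I$ and $\operatorname{rank}\Lambda\le r$, whatever the size of $Q$.

There are at most $(2en/m)^m$ vectors $x\in\{-1,0,1\}^n$ with $m$ nonzero entries. Apply Theorem B.2(c) to each of them, with a chi-squared tail bound at level $2\exp\{-2m\log(2en/m)\}$. Note that $x'\Sigma^{-1}x\le2m$, and that $T/n$ is large because $\eta_2\le c$. Writing $u=m/n$, we obtain

$$|x'(I-\widehat K)x-x'\Lambda x|\le Cm\Big(\sqrt{(n/T)\,u\log(2e/u)}+d^{-1/2}\Big)$$

for all $x$ with $u\ge\eta_2$, with probability at least $1-4e^{-\eta_2n}$. For such $u$ we have $u\ge n/T$, so $\log(2e/u)\le3\log(1+T/n)$. The bracket is thus at most $(\sqrt{3/C_1}+1/C_1)u$. For large $C_1$,

$$|x'(I-\widehat K)x-x'\Lambda x|\le\kappa m^2/n\qquad\text{whenever }m\ge\eta_2n. \tag{5}$$

Let $x=\mathbf 1_{V_s}-\mathbf 1_U$ with $|U|\le|V_s|$. Then $|V_s\setminus U|\ge m/2$, so $v_s'x\ge c_0^2m/2$ and

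$$x'\Lambda x\ge(\beta c_0/n)(v_s'x)^2\ge3\kappa m^2/n.$$

By (5), every community is cohesive. By maximality, it is within $\eta_2n$ vertices of a member of $\mathscr L_2$.

Now take two members $U,V$ of $\mathscr L_2$ with $|U|\le|V|$. By (2) and (5), $\|\Lambda^{1/2}(\mathbf 1_V-\mathbf 1_U)\|^2\ge\kappa\eta_2^2n$. The points $\Lambda^{1/2}\mathbf 1_V/\sqrt n$, for $V\in\mathscr L_2$, are therefore $\sqrt\kappa\,\eta_2$-separated. They lie in a ball of radius $\sqrt2$ in dimension at most $r$, so there are at most $(C/\eta_2)^r$ of them. □

**Proof of Lemma 4.** The *cells* of a retained labelling $y$ are the sets $\{i:y_i=s,z_i=s'\}$. For a matrix $L$ write $L_{UV}=J_ULJ_V$. We first show that, with the stated probability, all retained $y$ and all pairs of their cells satisfy

$$|\mathbf 1_U'(\widehat G-\mathcal G)\mathbf 1_V|\le o(1)|U|+C\sqrt{|U|n\eta}+Cn\eta. \tag{6}$$

*Sampling error.* We have

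$$\mathbf 1_U'(X_1\circ X_2-X\circ X)\mathbf 1_V=\langle(X_1)_{UV},X_2-X\rangle+\langle X_{UV},X_1-X\rangle.$$

Here $X_l-X$ is the error of a sample covariance matrix whose population value $P\Sigma P$ has norm at most 2. By Theorem B.2(a), $\|X_1\|+\|X\|\le C\omega$ with probability at least $1-2e^{-n}$. Then $(X_1)_{UV}$ and $X_{UV}$ have Frobenius norm at most $C\omega\sqrt{|U|}$.

Apply Theorem B.2(b) to both terms, conditionally on $X_1$ for the first. Take a union bound over the at most $C\eta^{-kr}$ pairs of cells. The contribution to (6) is at most $Cd\omega\sqrt{|U|t/T}$. This has the required size because

$$d^2\omega^2t/T\le2t(nd^2/T^2+d/T)\le4n\eta.$$

*Bias.* Note that $\mathbf 1_U'(X\circ X)\mathbf 1_V=\|X_{UV}\|_F^2$. Lemmas 1 and 2 give

$$\|X_{UV}-\beta W_{UV}\|_F\le o(1)\sqrt{|U|/d}+C\omega,\qquad\|W_{UV}\|_F\le C\sqrt{|U|/d}.$$

Also $d\omega^2\le4n\eta$. Hence $(d/\beta^2)\|X_{UV}\|_F^2$ differs from $\mathbf 1_U'G\mathbf 1_V$ by at most the right side of (6). Finally, $|\mathbf 1_U'(G-\mathcal G)\mathbf 1_V|\le C\sqrt{|U|n/d}$. This proves (6). By symmetry, we may take $U$ to be the smaller cell.

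*The criterion.* Permute the labels of $y$ so that it differs from $z$ on $n\ell$ vertices, where $\ell=\ell(y,z)$. The matrix $\Pi_z-\Pi_y$ is constant on products of cells. Its entries are $O(\ell/n)$ if both cells are correctly labelled. Otherwise they are $O(1/n)$, and one of the two cells has size at most $n\ell$. Thus $\operatorname{tr}((\Pi_z-\Pi_y)\mathcal G)\le C\ell$, and (6) gives

$$|\operatorname{tr}((\Pi_z-\Pi_y)(\widehat G-\mathcal G))|\le o(1)\ell+C\sqrt{\ell\eta}+C\eta.$$

Let $N_{ss'}$ be the cell sizes. Since $\Pi_z\mathcal G=\mathcal G$ and $\Gamma\succeq c_0^5I$,

$$\operatorname{tr}((\Pi_z-\Pi_y)\mathcal G)\ge\frac{c_0^5}n\sum_{s'}\|(I-\Pi_y)\mathbf 1_{V_{s'}}\|^2\ge\frac{c_0^5}n\Big(n-\sum_s\max_{s'}N_{ss'}\Big).$$

If the maximisers form a permutation, the last bracket is at least $n\ell$. If not, they miss a community and it is at least $c_0n$. Combining these bounds,

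$$c\ell-C\eta\le\operatorname{tr}(\Pi_z\widehat G)-\operatorname{tr}(\Pi_y\widehat G)\le C\ell+C\eta.$$

Because the list is $\eta$-good, some retained labelling has $\ell\le C\eta$. The same then holds for the maximiser, with a larger constant. □

**Proof of Theorem 2.** Take $\eta=\omega$ for the first list and $\eta=\eta_2$ for the second. If $\eta>c$ the bound is trivial. Otherwise Lemmas 1 to 4 apply. Since $\eta\ge d/T$ and $\eta\ge n^{-1/2}$, we have $1/\eta\le t\le\eta n$, so the failure probabilities sum to at most $C\eta$. The first list has polynomial size because $\omega\ge n^{-1/2}$. □

**Proof of Lemma 5.** Among the columns of $L$, choose a basis of their span with maximal volume. By Cramer's rule, every other column is a combination of the basis with coefficients in $[-1,1]$. Remove the basis and repeat with the remaining columns, $q=\lceil3r/\delta^2\rceil$ times in total. At most $3rq$ columns are removed.

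Each surviving column has $q$ representations with disjoint supports. Their average $\alpha$ satisfies $\|\alpha\|_1\le3r$ and $\|\alpha\|^2\le3r/q\le\delta^2$. □

**Proof of Lemma 6.** (a) Call $x_i$ good if $\|x_i-\mu_{z_i}\|\le\gamma/10$. Selecting one good point from each community leaves at most $m$ points uncovered. Each community has more than $m$ good points, so the optimal balls cover a good point of every community. No ball contains good points of two communities. Hence each $\mu_s$ has its own selected point within $0.3\gamma$. A good point is within $0.4\gamma$ of its own selected point and at least $0.6\gamma$ from the others.

(b) After permuting labels, $x_t=\mathbf 1_{U_t}-\mathbf 1_{V_t}$ has at most $m$ nonzero entries, and

$$G\mathbf 1_{U_t}-\mathcal G\mathbf 1_{V_t}=(G-\mathcal G)\mathbf 1_{V_t}+\mathcal Gx_t+(G-\mathcal G)x_t.$$

The first two terms have entries at most $o(1)+Cc_1$ in absolute value, and the third has squared norm at most $Cm/d$. For small $c_1$, all but $C_\delta+Cm/d$ of the points $\hat g_i$ are thus within $\gamma/10$ of $\mu_{z_i}$, where $\mu_s=(\Gamma_{st}|V_t|/n)_{t\le k}$. These centres are $\gamma$-separated because $\Gamma\succeq c_0^5I$. Now apply (a). □

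**Proof of Theorem 3.** Constants written $C$ do not depend on $\delta$.

*Case 1: $d\ge\sqrt{n/\log n}$.* Here $T\ge C_\delta d\sqrt{n\log n}\ge C_\delta n$, so $\omega$ is as small as we wish. Lemma 4 with $\eta=\omega$ has $t\ge\sqrt n$. The initial partition therefore makes at most $c_1n$ errors with probability $1-O(n^{-2})$.

Fix a round, condition on the earlier batches, and write $J=J_{U_t}$. We have

$$X_1JX_2-XJX=X_1J(X_2-X)+(X_1-X)JX.$$

As in the proof of Lemma 4, Theorem B.2 shows that with probability $1-O(n^{-2})$ all entries of this matrix are bounded by $C\omega\sqrt{\log n/T}\le\delta/d$. Since $XJX\succeq0$, the entries of $S_t-XJX$ are bounded by $2\delta/d$. Since $\|e_i-\alpha\|_1\le1+3r$,

$$|\hat g_{it}-df_i^2/\beta^2|\le C\delta,\qquad\text{where } f_i=\min_{\alpha\in\mathcal C}\|J(H+\Delta)(e_i-\alpha)\|.$$

Lemma 5 applied to $\Delta$ gives $f_i\le\|JHe_i\|+\delta\|H\|$ for all but $C_\delta$ vertices. For the reverse inequality, let $\Psi$ project onto the column space of $J\Delta$. Multiplying by $I-\Psi$ yields

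$$f_i\ge\|JHe_i\|-\|\Psi JHe_i\|-\delta\|H\|.$$

As $\sum_i\|\Psi JHe_i\|^2\le3r\|H\|^2$, the middle term exceeds $\delta\|H\|$ for at most $3r/\delta^2$ vertices.

By Lemma 1(b) and (c), it follows that $|\hat g_{it}-[G\mathbf 1_{U_t}]_i|\le C\delta$ for all but $C_\delta$ vertices. Three applications of Lemma 6(b) leave at most $C_\delta+Cn/d^3$ errors, and $n/d^3\to0$.

*Case 2: $d<\sqrt{n/\log n}$.* The sample covariance matrices of $Y$ and $\epsilon$ differ by a matrix of rank at most $2R$. By Lemma 1(b) with $Q=0$,

$$\widehat\Sigma-I=H+L+N,$$

where $L$ is symmetric of rank at most $3r$ and $N$ is the error of the sample covariance matrix of $\epsilon$. Since $T\ge C_\delta d^2\log n$, Theorem B.2(b) gives $\max_{i,j}|N_{ij}|\le\delta/((1+3r)d)$ with probability $1-O(n^{-2})$.

Apply Lemma 5 to $L$ and to $LW$. For all but $C_\delta$ exceptional vertices $i$, there are $\alpha,\alpha^*\in\mathcal C$ with $L(e_i-\alpha)=0$ and $Lu=0$, where $u=W(e_i-\alpha^*)$. The pair $(H(e_i-\alpha),\alpha)$ is feasible, so

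$$\|\hat x_i\|\le\beta\|We_i\|+C\delta/\sqrt d.$$

Lemma 1(a) gives $\|u\|_1\le C$ and $\|u-We_i\|\le\delta\|E\|+C/\sqrt n\le C\delta/\sqrt d$. Feasibility of $(\hat x_i,\hat\alpha_i)$ and $Lu=0$ then imply

$$u'\hat x_i\ge u'H(e_i-\hat\alpha_i)-2\delta\|u\|_1/d\ge\beta\|We_i\|^2-C\delta/d.$$

The same bound holds for $(We_i)'\hat x_i$ with a larger $C$. Expanding the square gives $\|\hat x_i-\beta We_i\|^2\le C\delta/d$. By the Cauchy-Schwarz inequality, and since $G_{ij}\le1/(\gamma d)$,

$$\sum_j|\check G_{ij}-G_{ij}|\le C\sqrt\delta\qquad\text{for all non-exceptional }i. \tag{7}$$

We turn to the initial partition. The row sums of $G$ are at most $1/(2\gamma)$. By (7), step 2 therefore deletes only exceptional rows and at most $C\sqrt\delta\,n$ columns. On the retained columns, the difference between the trimmed matrix and $G$ has two parts.

- On non-exceptional rows, its absolute row sums are at most $C\sqrt\delta$ and its absolute column sums are at most $C$. The spectral norm of this part is at most $C\delta^{1/4}$.
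- On exceptional rows, its Frobenius norm is at most $C_\delta/\sqrt d$.

The deleted columns of $\mathcal G$ have Frobenius norm at most $C\delta^{1/4}$, and $\|G-\mathcal G\|=o(1)$. The trimmed matrix is thus within $C\delta^{1/4}$ of $\mathcal G$ in spectral norm, and its best rank $k$ approximation is within $C\delta^{1/4}$ of $\mathcal G$ in Frobenius norm.

The $k$ distinct rows of $\sqrt n\,\mathcal G$ are $\gamma$-separated, so Lemma 6(a) gives at most $C\sqrt\delta\,n\le c_1n$ initial errors. By (7), Lemma 6(b) applies in every round. After $\lceil\log n\rceil$ rounds at most $C_\delta$ errors remain. □

**Proof of Theorem 4.** Let $x=T/n$ and $\eta=c_2\psi(x)$, and suppose that $T\le c_3T^*$. The small constants $c_2\le1/(40k)$ and $c_3\le1$ are chosen below, and constants written $C$ do not depend on them. Since $\psi(x)\ge1/(1+x)$, we have $\eta n\ge n^{1/3}$ and $\eta\ge\log n/d$.

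*Step 1: reduction to one vertex.* This step follows the approach of Zhang and Zhou (2016). Take $\theta_i=1$ and $B=I+\mathbf{11}'$. Fix a labelling $z^0$ whose communities $V_s^0$ have sizes within one of $n/k$. Generate $z$ by moving each vertex of $V_1^0\cup V_2^0$ to the other of these two communities, independently with probability $\eta$. Except with probability $e^{-\eta n/3}=o(\eta)$, at most $2\eta n$ vertices move, and then the parameter lies in $\mathcal P$.

Permute the labels of an estimator $\hat z$ to bring it closest to $z^0$. If at most $2\eta n$ vertices move and $\ell(\hat z,z)<1/(10k)$, this permutation is also optimal for $z$. Hence, whenever at most $2\eta n$ vertices move, the fraction of $i$ with $\hat z_i\ne z_i$ is at most $10k\,\ell(\hat z,z)$. It suffices to prove that $\mathbb P(\hat z_i\ne z_i)\ge c\psi(x)$ for each $i\in V_1^0$.

Reveal all other labels and the adjacency matrix $A_0$ of the graph with $i$ deleted. Let $d_j^0$, $W_0$ and $K_0=I-\beta W_0$ refer to that graph. Put $\bar d=d(1+1/k)$, and on the remaining vertices define

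$$w=\mathbf 1_{V_1^0}-\mathbf 1_{V_2^0},\qquad\zeta=\mathbf 1_{V_1}-\mathbf 1_{V_2}.$$

By Bernstein's inequality and Theorem B.1, the following hold with probability at least $1/2$: at most $2\eta n$ vertices move, the community sizes are $n/k+O(\sqrt{n\log n})$, and

$$\max_j|d_j^0-\bar d|+\|(A_0-\mathbb EA_0)w\|_\infty\le C\sqrt{d\log n},\qquad\|A_0-\mathbb EA_0\|\le C\sqrt d. \tag{8}$$

The expectations are conditional on the labels. Fix revealed data with these properties.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the sample when $i$ stays and when it moves. The prior probability of moving is still $\eta$. It is therefore enough to show that, for every event $\mathcal E$,

$$\mathbb P_1(\mathcal E)\ge1/2\quad\Longrightarrow\quad\mathbb P_0(\mathcal E)\ge c\psi(x). \tag{9}$$

The edges at $i$ form a vector $a$ of independent Bernoulli variables. Its mean $\pi^h$ under $\mathbb P_h$ has entries at most $2\rho$, and $\pi^0-\pi^1=\rho\zeta$. Call $a$ *typical* if $|\,\|a\|_1-\bar d\,|\le C\sqrt{d\log n}$. This has probability at least $1-n^{-5}$ under both laws. Placing $i$ last,

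$$K=\begin{pmatrix}K_0+\Xi&-b\\-b'&1\end{pmatrix},\qquad b_j=\frac{\beta a_j}{\sqrt{\|a\|_1(d_j^0+1)}},$$

where $\Xi$ accounts for the change in the degrees of the neighbours of $i$. For typical $a$,

$$0\le\Xi_{jl}\le\frac C{d^2}(a_j+a_l)[A_0]_{jl},\qquad\|\Xi\|_F\le\frac Cd,\qquad\Big\|b-\frac{\beta a}{\bar d}\Big\|\le\frac{C\sqrt{\log n}}d. \tag{10}$$

*Step 2: a regression approximation when $d\ge n^{1/2+\tau}$.* Since $\mathcal R$ is nonincreasing, we may assume that $T\ge n$. Take one factor, with loading 1 at $i$ and $w$ elsewhere.

Consider an auxiliary model in which $\epsilon_{-i}\sim N(0,K_0^{-1})$ and $Y_{-i}=wF+\epsilon_{-i}$. Put $\widehat F=\mathbb E[F\mid Y_{-i}]$ and $\hat\epsilon=Y_{-i}-w\widehat F$. Then $F-\widehat F$ is independent of $Y_{-i}$ with variance $s=1/(1+w'K_0w)\le C/n$, and

$$\operatorname{Cov}(\hat\epsilon)=K_0^{-1}-sww'. \tag{11}$$

With $\bar b=\beta a/\bar d$ and an independent $\xi\sim N(0,1)$, complete the auxiliary model by

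$$Y_i=\widehat F+\bar b'\hat\epsilon+\xi.$$

For typical $a$, this is exactly the law of $Y$ obtained when $\epsilon_i$, given $\epsilon_{-i}$, has mean $\bar b'\epsilon_{-i}$ and variance $1-(1-\bar b'w)^2s=1-O(1/n)$. By (10) and $\|\bar b\|^2\le C/d$, the concentration matrix of this $\epsilon$ is within $C\sqrt{\log n}/d$ of $K$ in Frobenius norm. By Lemma B.1, given a typical $a$, the divergence $\mathrm D$ between the true and auxiliary samples is at most $CT\log n/d^2=o(1)$ in both directions.

Let $\widetilde{\mathbb P}_h$ be the auxiliary law averaged over $a$. Lemma B.1 and Jensen's inequality give

$$\widetilde{\mathbb P}_1(\mathcal E)\ge\mathbb P_1(\mathcal E)-o(1),\qquad\widetilde{\mathbb P}_0(\mathcal E)\le\sqrt{2\mathbb P_0(\mathcal E)}+n^{-5}. \tag{12}$$

*Step 3: comparing the two regressions.* We have $[\mathbb EA_0w]_j=(d/k)\zeta_j+O(\eta d)$. By (8), with $\lambda=1/(k+1)$,

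$$\|W_0w-\lambda\zeta\|_\infty\le C\big(\eta+\sqrt{\log n/d}\big)\le C\sqrt\eta.$$

Also $\|w-\zeta\|^2\le8\eta n$, so $\|K_0w-(1-\beta\lambda)\zeta\|^2\le C\eta n$. By (11), $\operatorname{Var}(w'K_0\hat\epsilon)=s\,w'K_0w\le1$. Consequently

$$\operatorname{Var}(\zeta'\hat\epsilon)\le C\eta n.$$

This is where the factor acts: without it, the variance would be of order $n$.

Let $\Phi$ be the matrix whose rows are the $T$ observations of $\hat\epsilon$. It is a function of the observations of $Y_{-i}$, which in the auxiliary model are independent of $a$ and have the same law under both hypotheses. With probability tending to one, $\|\Phi\|^2\le C_2T/2$ for a constant $C_2$, and $\|\Phi\zeta\|^2\le CT\eta n$. Condition on observations of $Y_{-i}$ for which both bounds hold.

Write the vector of the $T$ errors $\xi$ as $\Phi g/\sqrt{C_2T}+g^*$. Here $g$ is standard Gaussian, and $g^*$ is an independent Gaussian vector with covariance $I-\Phi\Phi'/(C_2T)\succeq I/2$. With $\mu=\beta\sqrt{C_2T}/\bar d=o(1)$, the vector of observations of $Y_i-\widehat F$ is

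$$\frac{\Phi}{\sqrt{C_2T}}\big[\mu(a-\pi^h)+g\big]+\Big[\frac\beta{\bar d}\Phi\pi^h+g^*\Big].$$

The two brackets are independent. The divergence of the case $h=1$ from the case $h=0$ is therefore at most the sum of their divergences. For the second bracket it is at most $2\|(\beta\rho/\bar d)\Phi\zeta\|^2\le CT\eta/n$.

The first bracket has independent coordinates. Write $u_h=a_j-\pi_j^h$ under hypothesis $h$. The $j$-th coordinate has density $f_h(y)=\mathbb E\exp(\mu u_hy-\mu^2u_h^2/2)$ with respect to the standard Gaussian law $\varphi$. By Jensen's inequality, $f_0\ge1/2$. Expanding in Hermite polynomials,

$$\int\frac{(f_1-f_0)^2}{f_0}\,d\varphi\le2\sum_{l\ge1}\frac{\mu^{2l}}{l!}\big(\mathbb Eu_1^l-\mathbb Eu_0^l\big)^2\le C\rho^2\mu^4.$$

The last step uses $\mathbb Eu_h=0$ and $|\mathbb Eu_h^l|\le2\rho$ for $l\ge2$. Summing over $j$, the total conditional divergence is at most

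$$\mathcal I=C\Big(\frac{T\eta}n+\frac{T^2}{nd^2}\Big)=C\Big(c_2\log(1+x)+\frac{nx^2}{d^2}\Big).$$

The function $x^2/\log(1+x)$ is increasing, and $x\le c_3d\sqrt{\log n/n}$, a bound that exceeds $n^\tau$. Hence $nx^2/d^2\le(c_3^2/\tau)\log(1+x)$. For small $c_2$ and $c_3$ we obtain $\mathcal I\le\frac14\log(1+x)$.

Suppose that $\mathbb P_1(\mathcal E)\ge1/2$. By (12), the event that $\mathcal E$ and the bounds on $\Phi$ all hold has $\widetilde{\mathbb P}_1$-probability at least $1/3$. The Cauchy-Schwarz inequality gives $\widetilde{\mathbb P}_0(\mathcal E)\ge e^{-\mathcal I}/9\ge(1+x)^{-1/4}/9$. Using (12) again,

$$\mathbb P_0(\mathcal E)\ge c(1+x)^{-1/2}\ge c\psi(x).$$

This proves (9) when $d\ge n^{1/2+\tau}$.

*Step 4: the case $\log^3n\le d\le n^{1/2-\tau}$.* Take $Q=0$. We use a second moment argument of the kind in Ingster, Tsybakov, and Verzelen (2010).

Let $v=\beta^2/\bar d$, and let $p_*$ be the centred Gaussian density with concentration matrix $K_*=\operatorname{diag}(K_0,1-v)$. Let $p_a$ be the density of one observation given $a$. For typical $a$ and $\tilde a$, with tildes marking quantities built from $\tilde a$,

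$$\Big(\int\frac{p_ap_{\tilde a}}{p_*}\Big)^2=\frac{\det K\,\det\widetilde K}{\det K_*\,\det(K+\widetilde K-K_*)}. \tag{13}$$

By (8) and $d\le\sqrt n$, we have $\|A_0\operatorname{diag}(a)\|\le C\sqrt d$. Hence $\|\Xi\|\le Cd^{-3/2}$ and $\|W_0b\|\le C/d$. Since $K_0^{-1}-I=\beta K_0^{-1}W_0$,

$$u:=b'K_0^{-1}b=\|b\|^2+O(d^{-3/2})=v+O\big(d^{-3/2}\sqrt{\log n}\big).$$

Factor each determinant in (13) into its leading block and a scalar Schur complement. By a second-order expansion of $\log\det$, the leading blocks contribute $\operatorname{tr}(K_0^{-1}\Xi K_0^{-1}\widetilde\Xi)+O(d^{-3})$ to the logarithm of (13). With $y=b'K_0^{-1}\tilde b$, the Schur complements contribute

$$\log\frac{(1-u)(1-\tilde u)}{(1-v)(1+v-u-\tilde u-2y)}+O(d^{-5/2}).$$

The numerator minus the denominator equals $(u-v)(\tilde u-v)+2y(1-v)$, so this contribution is at most $C|y|+Cd^{-5/2}$.

The matrix $K_0^{-1}=\sum_l\beta^lW_0^l$ has nonnegative entries. Its row sums are bounded, because $W_0$ is conjugate to a stochastic matrix through a diagonal matrix with comparable entries. By (10),

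$$\log\int\frac{p_ap_{\tilde a}}{p_*}\le\frac C{d^2}\sum_j\nu_j\tilde a_j+Cd^{-5/2},\qquad\nu_j=[K_0^{-1}a]_j+[K_0^{-1}\Xi K_0^{-1}A_0]_{jj}.$$

The entries of $\Xi$ have bounded sum, so $0\le\nu_j\le C$ and $\sum_j\nu_j\le Cd$.

Now $Td^{-5/2}\to0$ and $T/d^2\le c_3\log n$. Raise the integral to the power $T$ and average over independent typical $a$ and $\tilde a$. Under either hypothesis, conditioned on $a$ being typical, the second moment of the likelihood ratio with respect to $p_*^{\otimes T}$ is at most

$$(1+o(1))\max_a\exp\Big(2\rho\sum_j\big(e^{CT\nu_j/d^2}-1\big)\Big)\le(1+o(1))\exp\big(Cn^{Cc_3}d^2/n\big).$$

For small $c_3$ this tends to one. Both $\mathbb P_0$ and $\mathbb P_1$ are therefore within $o(1)$ of $p_*^{\otimes T}$ in total variation, and (9) follows. □

**Proof of Theorem 1.** The lower bound is Theorem 4, and part (ii) follows from Theorem 3.

The upper bound in (i) is trivial for $T\le n$. If $n<T\le T^*$, then $d\ge\sqrt{n/\log n}$ and $T/n\le\sqrt{d\log n}$. Since $\psi$ is decreasing,

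$$\psi(T/n)\ge\psi\big(\sqrt{d\log n}\big)\ge d^{-1/2},$$

and Theorem 2 gives the bound.

All upper bounds were proved conditionally on a graph satisfying Lemma 1, uniformly in $Q$. They therefore hold when $Q$ depends on the graph. □

## B Technical Tools

We collect here the standard results used in the proofs.

**Theorem B.1 (Theorem 5.2 of Lei and Rinaldo, 2015).** *Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $\bar\rho$, where $n\bar\rho\ge\log n$. For every $q>0$ there is a constant $C(q)$ such that $\|A-\mathbb EA\|\le C(q)\sqrt{n\bar\rho}$ with probability at least $1-n^{-q}$.*

**Theorem B.2.** *Let $\widehat\Omega$ be the sample second moment matrix of $T$ independent $N(0,\Omega)$ vectors in $\mathbb R^n$. The following hold with an absolute constant $C$.*

*(a) If $T\ge n$, then with probability at least $1-2e^{-n}$,*
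$$-C\sqrt{n/T}\,\Omega\preceq\widehat\Omega-\Omega\preceq C\sqrt{n/T}\,\Omega.$$

*(b) For a fixed matrix $L$ and $0<t\le T$, with probability at least $1-2e^{-t}$,*
$$|\langle L,\widehat\Omega-\Omega\rangle|\le C\|\Omega\|\,\|L\|_F\sqrt{t/T}.$$

*(c) If $\Omega$ is invertible, $T\ge n$ and $x\ne0$ is fixed, then $x'\Omega^{-1}x\,/\,x'(T\widehat\Omega)^{-1}x$ has the $\chi^2_{T-n+1}$ distribution.*

*Proof.* Part (a) is Theorem 5.39 of Vershynin (2010) after whitening. Part (b) follows from Theorem 1.1 of Rudelson and Vershynin (2013). Part (c) is Theorem 3.2.12 of Muirhead (1982). □

**Lemma B.1.** *Let $\mathrm D(\mathbb P\|\mathbb Q)=\log\int(d\mathbb P/d\mathbb Q)^2\,d\mathbb Q$.*

*(a) $\mathrm D$ is additive over independent components and does not increase under a common, possibly randomised, transformation. For every event $\mathcal E$,*
$$\mathbb P(\mathcal E)^2\le e^{\mathrm D}\,\mathbb Q(\mathcal E),\qquad|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|^2\le e^{\mathrm D}-1.$$

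*(b) For Gaussian laws with common covariance matrix $\Omega$ and means differing by $m$, $\mathrm D=m'\Omega^{-1}m$.*

*(c) For centred Gaussian laws with concentration matrices $K_1,K_2\succeq cI$, we have $\mathrm D\le C\|K_1-K_2\|_F^2$ whenever this norm is sufficiently small.*

*Proof.* Part (a) follows from Fubini's theorem and the inequalities of Jensen and Cauchy-Schwarz. Part (b) is a Gaussian integral. For (c), let $\lambda_j$ be the eigenvalues of $K_2^{-1}K_1$. A Gaussian integral gives

$$2\mathrm D=\sum_j\log\Big(1+\frac{(\lambda_j-1)^2}{2\lambda_j-1}\Big),$$

and $\sum_j(\lambda_j-1)^2\le C\|K_1-K_2\|_F^2$. □
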